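\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rd}{round}

\begin{document}

\title{Nearly Tight Communication Bounds for the\\ Nonnegative Matrix Square in MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the communication needed to estimate $A^TA$ within $\epsilon\|A^TA\|_2$ for a nonnegative $m\times n$ matrix $A$ and $\epsilon$ below an absolute constant. The rows are spread over $P\ge2$ machines, each row has at most $L\ge2$ nonzeros, and the nonzeros lie in $[H,1]$.

Suppose that, as in the DIMSUM algorithm, the mappers know the column norms, and that they also receive $b$ arbitrary bits about $A$. For $\epsilon\ge1/\sqrt{Pn}$ and $\log n\lesssim b\lesssim n$, the optimal shuffle size is
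$$\tilde\Theta\Big(\frac{n}{\epsilon^2}\min\Big\{L,\ \frac1H,\ P,\ \epsilon\sqrt{Pn},\ \sqrt{n/b}\Big\}\Big).$$
If instead no side information is free, interaction is unlimited and all traffic is counted, then for $1\le\epsilon^2P\le n$ the optimal cost is $\tilde\Theta(n\epsilon^{-2}\min\{L,1/H,(\epsilon^2P)^{1/3}\})$, apart from $O(P)$ floating-point exponents. The worst cases are thus $n^{3/2}/\epsilon^2$ and $n^{4/3}/\epsilon^2$. Both lower bounds hold for arbitrary randomized encodings.
\end{abstract}

\section{Introduction}

Random sampling is the standard way to approximate the product $A^TA$ of a tall matrix \cite{fkv,rv}. When the $m$ rows are stored across a MapReduce cluster \cite{mapreduce}, its main cost is the data that must leave the machines holding them.

Bosagh Zadeh and Carlsson \cite{dimsum} showed that this cost need not grow with $m$. Their algorithm, DIMSUM, gives each mapper the $n$ column norms and samples products of pairs of entries. It estimates $A^TA$ to relative error $\epsilon$ in the spectral norm, and the singular values and right singular vectors are then read off the estimate. Their analysis bounds the shuffle size by $O(n^2L/(\epsilon^2H^2))$. Their lower bound, $\Omega(nL)$, counts the output of a different problem, that of listing similar columns. This leaves open how small the shuffle can be for the spectral guarantee, and whether the column norms are the right thing to tell the mappers.

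We answer both questions for nonnegative matrices. Let
$$\Phi=\min\Big\{L,\ \frac1H,\ P,\ \epsilon\sqrt{Pn},\ \sqrt{\frac nb}\Big\},\qquad
\Psi=\min\Big\{L,\ \frac1H,\ (\epsilon^2P)^{1/3}\Big\}.$$
Our main results are two lower bounds for small $\epsilon$, each matched up to logarithmic factors by a sampling algorithm.

Theorem \ref{thm:lower} says that mappers given the column norms and any $b\le n/200$ further bits must shuffle $\Omega(n\Phi/\epsilon^2)$ bits, provided $\epsilon\ge1/\sqrt{Pn}$. When $L$, $1/H$ and $P$ are large, the column norms therefore cannot bring the shuffle below order $n^{3/2}/\epsilon^2$. The row sums of $A^TA$ bring it down to $\tilde O(n/\epsilon^2)$, and any other broadcast that does so needs $\tilde\Omega(n)$ bits.

A broadcast has to be delivered to every machine, and one might hope to save by telling each machine only what it needs. Theorem \ref{thm:totallower} rules this out. For $1\le\epsilon^2P\le n$, every interactive protocol that starts without side information moves $\tilde\Omega(n\Psi/\epsilon^2)$ bits, which is what the best broadcast achieves.

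Both proofs hide a few columns, called hubs, whose entries of $A^TA$ must be learned accurately. Each machine sees the hubs among many decoys and cannot tell them apart. To allow arbitrary side information, the first proof uses the sharp form of Young's convolution inequality \cite{beckner,bl}.

\section{Formal Preliminaries}

The matrix $A$ has rows $r_1,\dots,r_m$ and columns $c_1,\dots,c_n$. We call it \emph{admissible} if its nonzero entries lie in $[H,1]$ and each row has at most $L$ of them. The number of rows is unrestricted, and they are divided arbitrarily among $P$ machines. Machine $p$ holds the submatrix $A_p$ and may process its rows jointly. Taking $P=m$ covers mappers that see one row at a time.

Unmarked norms are spectral or Euclidean. Write
$$M=A^TA,\quad \lambda=\|M\|,\quad d=M\one,\quad Z=\one^TM\one=\sum_i\|r_i\|_1^2 .$$
We call $d_j$ the \emph{degree} of column $j$. Likewise $M_p=A_p^TA_p$, and $d_{p,j}$ is the $j$th row sum of $M_p$. An algorithm \emph{succeeds} if it outputs $B$ with $\|B-M\|\le\epsilon\lambda$.

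Throughout, $L\ge2$, $P\ge2$, $n\ge n_0$ and $\epsilon\le\epsilon_0$, for absolute constants $n_0$ and $\epsilon_0$ that we do not optimize. A \emph{word} has $O(\log(n/\epsilon))$ bits, and a tilde hides powers of $\log(n/\epsilon)$. Logarithms are binary. We write $\Ent$, $\ent$ and $\Inf$ for entropy, differential entropy and mutual information. Prefixing a random bit string $\Pi$ with its length in unary shows that
\begin{equation}\label{eq:length}
\Ent(\Pi)\le2\,\E|\Pi|+1 .
\end{equation}

\subsection{Naive Computation}

Each machine could emit all of $M_p$, for a total of $O(Pn^2)$ numbers. For dense rows with signs, a cost of order $n^2$ is unavoidable. In that case $M-I$ can be any symmetric matrix with zero diagonal and norm at most $1$, and comparing volumes shows that $\Omega(n^2)$ bits are needed just to describe the answer. Nonnegativity is what makes smaller bounds possible for long rows.

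\subsection{Complexity Measures}

We merge the reducers and all later processing into one \emph{driver}, which has unlimited power and knows who sent each message. This only strengthens the lower bounds. All parties share random coins $\omega$. Costs are expectations over $\omega$ on the worst admissible input.

\emph{Shuffle size with a $b$-bit broadcast.} Every party receives the exact column norms and a string $W$ of $b$ bits. The string may be any function of the input and $\omega$, and computing it is free. Machine $p$ then emits a bit string $\Pi_p$ that depends on $A_p$, the norms, $W$ and $\omega$. The shuffle size is $\E\sum_p|\Pi_p|$. This also covers any number of passes over $A$, with emissions labelled by their pass, if $b$ bits are broadcast in all: let $W$ record those broadcasts.

\emph{Total communication.} No side information is given, not even the norms. The driver repeatedly picks a machine, sends it a message and receives a reply. Messages are self-delimiting, and a reply depends on $A_p$, $\omega$ and the earlier messages on that link. Now $\Pi_p$ denotes all traffic on link $p$, in both directions, and the cost is again $\E\sum_p|\Pi_p|$. This is the usual coordinator model.

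\subsection{Related Work}

Sampling rows by squared length \cite{fkv}, with the analysis of \cite{rv}, already improves DIMSUM's bound to $O(nL\log(n)/\epsilon^2)$ words. Sampling the entries of a nonnegative product in proportion to their values is due to \cite{cl}. The use of row sums to control the spectral error of entry sampling comes from \cite{akl,bkks}, and the factor $\sqrt P/\epsilon$ in distributed sums appears in \cite{hyz}. Our algorithms combine these known ideas. The contribution is the proof that the combination is nearly optimal.

The communication bounds of \cite{bwz,hlzz} for distributed PCA and covariance sketches allow signed entries and measure error against a Frobenius norm. The lower bounds of \cite{afrati,dinh} concern computing a matrix product in full. The papers \cite{disco,whimp} seek the large entries of $A^TA$, and \cite{daliri} sketches products to small Frobenius error. We know of no earlier lower bound for the spectral problem that allows DIMSUM's side information, and none for nonnegative matrices that exceeds $n/\epsilon^2$ by a polynomial factor.

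Several ingredients of our proofs have precedents. Hiding the relevant part of an input among decoys is used against simultaneous protocols in \cite{dno}. The difficulty of estimating a distributed sum to within its standard deviation is central to \cite{wz}. Lemma \ref{lem:slot} is a variant of the entropy sampling lemma of \cite{nz} that tolerates side information. Lemma \ref{lem:sum} is an instance of the duality in \cite{cc}. The last step of Theorem \ref{thm:totallower} follows the direct sum method of \cite{bjks}.

\section{Algorithm}

For $x\ge0$, let $\rd_\tau(x)$ round $x$ randomly to an adjacent multiple of $\tau$, with mean $x$. The error is at most $\tau$, the variance is at most $\min(\tau x,\tau^2)$, and the result is nonzero with probability at most $x/\tau$. All roundings are independent.

Put $\gamma=30\ln(n)/\epsilon^2$ and assume $A\ne0$. We start from a vector $\bar d$ with
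\begin{equation}\label{eq:dbar}
\bar d\ge d\ \text{ entrywise},\qquad \|\bar d\|\le5\|d\| .
\end{equation}
When preprocessing is free we take $\bar d=d$. Let $\mu$ be the largest power of two not exceeding $\|\bar d\|/(5\sqrt n)$. Since $\|d\|\le\lambda\sqrt n$ and $Z\le\sqrt n\|d\|$,
\begin{equation}\label{eq:mu}
\mu\le\lambda,\qquad \|\bar d\|\le10\mu\sqrt n,\qquad Z\le10\mu n .
\end{equation}
We use one of two mappers. The thresholds $\tau_{p,j}$ in the second are chosen in Section \ref{sec:shuffle}.

\begin{algorithm}[H]
\caption{RowMapper$(A_p)$}\label{alg:row}
\begin{algorithmic}
\FOR{each nonzero row $r_i$ of $A_p$}
\STATE $t\leftarrow\rd_{\mu/\gamma}(\|r_i\|^2)$
\STATE if $t>0$, emit $t$ and the nonzero coordinates of $v=r_i/\|r_i\|$, to precision $\epsilon/n^3$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{PairMapper$(A_p)$}\label{alg:pair}
\begin{algorithmic}
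\FOR{each $j\le k$ with $(M_p)_{jk}>0$}
\STATE $t\leftarrow\rd_{\min(\tau_{p,j},\tau_{p,k})}((M_p)_{jk})$
\STATE if $t>0$, emit $((j,k)\rightarrow t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

After RowMapper, the driver outputs the sum of the matrices $tvv^T$. After PairMapper, it sets $B_{jk}=B_{kj}$ to the sum of the values with key $(j,k)$.

\section{Correctness}

We need the matrix Bernstein inequality.

\begin{theorem}[\cite{tropp}]\label{thm:bernstein}
Let $X_i$ be independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum_i\E X_i^2\|\le s^2$. Then
$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2/2}{s^2+Rt/3}\Big).$$
\end{theorem}

\begin{theorem}\label{thm:correct}
RowMapper succeeds with probability at least $1-1/n$. So does PairMapper, provided that all $\tau_{p,j}\le\mu/\gamma$ and that for every $j$,
\begin{equation}\label{eq:var}
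\sum_p\min\big(\tau_{p,j}d_{p,j},\ n\tau_{p,j}^2\big)\le\mu^2/\gamma .
\end{equation}
\end{theorem}

\begin{proof}
First suppose the vectors $v$ are sent exactly. For either mapper, $B-M$ is a sum of independent centered matrices of norm at most $\lambda/\gamma$. For RowMapper, their expected squares sum to at most $(\mu/\gamma)M$ in the semidefinite order. For PairMapper, they sum to a diagonal matrix whose $j$th entry is at most the left side of \eqref{eq:var}. So Theorem \ref{thm:bernstein} applies with $s^2=\lambda^2/\gamma$, and
$$\Pr[\|B-M\|\ge\epsilon\lambda/2]\le2ne^{-\gamma\epsilon^2/10}\le1/n .$$
Outside this event, the weights $t$ in RowMapper sum to $\operatorname{tr}B\le2n\lambda$. Finite precision changes each $vv^T$ by at most $3\epsilon n^{-5/2}$, and hence $B$ by less than $\epsilon\lambda/2$.
\end{proof}

\section{Shuffle Size}\label{sec:shuffle}

\begin{theorem}\label{thm:upper}
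Let $\epsilon\ge1/\sqrt{Pn}$ and $C\log n\le b\le n$, where $C$ is an absolute constant. With a $b$-bit broadcast, a shuffle of $O(n\Phi\log^{3/2}(n)/\epsilon^2)$ words suffices to succeed with probability at least $1-1/n$ on every admissible input.
\end{theorem}

\begin{proof}
The ratio $\|d\|/\max_j\|c_j\|^2$ lies in $[1,n^{3/2}]$, so given the norms, $O(\log n)$ bits specify $\mu$. We treat whichever term attains the minimum in $\Phi$.

\emph{The terms $L$ and $1/H$.} Let $\|r_i\|_0$ count the nonzeros of $r_i$. We have $\|r_i\|^2\le\min(\|r_i\|_1^2,\|r_i\|_1)$ and $\|r_i\|_0\le\min(L,\|r_i\|_1/H)$. The expected number of coordinates sent by RowMapper is therefore at most
$$\frac\gamma\mu\sum_i\|r_i\|^2\|r_i\|_0\le\frac{\gamma Z}\mu\min(L,1/H)\le10\gamma n\min(L,1/H).$$

For the other terms we use PairMapper. Its expected number of emissions is at most $\sum_{p,j}d_{p,j}/\tau_{p,j}$, and each choice of thresholds below satisfies Theorem \ref{thm:correct}.

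\emph{The term $P$.} Take $\tau_{p,j}=\mu^2/(\gamma\max(\mu,Pd_{p,j}))$. Since $\sum_pd_{p,j}^2\le d_j^2$, the cost is at most $\gamma(Z/\mu+P\|d\|^2/\mu^2)=O(\gamma nP)$.

\emph{The term $\epsilon\sqrt{Pn}$.} Take $\tau_{p,j}=\mu/(\gamma+\sqrt{\gamma Pn})$. The cost is at most $10n(\gamma+\sqrt{\gamma Pn})=O(\gamma n\,\epsilon\sqrt{Pn})$.

\emph{The term $\sqrt{n/b}$.} Fix $\ell\ge1$. By \eqref{eq:mu}, at most $100n/\ell^2$ columns have $\bar d_j>\ell\mu$. For each of them, broadcast $j$ and the least power of two $\hat d_j\ge\bar d_j$. For the others put $\hat d_j=\ell\mu$. Take $\tau_{p,j}=\mu^2/(\gamma\hat d_j)$. The broadcast has $O((1+n/\ell^2)\log n)$ bits, and the cost is at most
\begin{equation}\label{eq:hub}
\frac\gamma{\mu^2}\big(2\|\bar d\|^2+\ell\mu Z\big)=O(\gamma n\ell).
\end{equation}
Choose $\ell$ to be a large constant times $\sqrt{n\log(n)/b}$.

Finally, round every threshold down to a power of two, which at most doubles these bounds. The two choices involving $P$ are used only when $P\le\max(\sqrt n,1/\epsilon^2)$. So all thresholds and emitted values are within a factor polynomial in $n/\epsilon$ of $\mu$, and each emission fits in a word.
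\end{proof}

The lower bound needs two lemmas. The first concerns a machine that holds $G$ lists of $\ell$ values, of which one per list matters. If the machine has few bits about which ones matter, only an $O(1/\ell)$ share of its message is useful.

\begin{lemma}\label{lem:slot}
Let $Y=(Y_{\alpha,i})_{\alpha\in[G],i\in[\ell]}$ have independent coordinates, each uniform on a set of size $2^w$, $w\ge1$. Let $J$ be uniform on $[\ell]^G$, and let $Y$, $J$ and $U$ be independent. Let $W$ be any random variable with $\Ent(W)\le\beta$, and let $\Pi$ be a function of $(Y,U,W)$. Then $X=(Y_{\alpha,J_\alpha})_{\alpha\in[G]}$ satisfies
$$Gw-\Ent(X\mid U,W,\Pi,J)\le\beta(w+3)+G+2\Ent(\Pi)/\ell .$$
\end{lemma}

\begin{proof}
Put $R=(U,W,\Pi)$. The hypotheses give
$$\Inf(Y;J\mid R)\le\Inf(J;Y,R)\le\beta,\qquad \Inf(Y;R)\le\beta+\Ent(\Pi).$$
Order the pairs $(\alpha,i)$ lexicographically. Let $q_{\alpha,i}$ be $2^w$ times the conditional probability of the realized value of $Y_{\alpha,i}$, given $R$ and all earlier coordinates. Define $q'_{\alpha,i}$ in the same way, conditioning also on $J$. By the chain rule, and since conditioning reduces entropy,
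$$Gw-\Ent(X\mid R,J)\le\E\sum_\alpha\log q'_{\alpha,J_\alpha}.$$
Each $\E[\log(q'_{\alpha,i}/q_{\alpha,i})\mid J]$ is an average of relative entropies, so it is nonnegative. Summed over all pairs, these quantities have mean $\Inf(Y;J\mid R)\le\beta$. Hence, with $\xi_{\alpha,i}=\max(0,\log q_{\alpha,i})/w\in[0,1]$,
$$Gw-\Ent(X\mid R,J)\le\beta+w\,\E\sum_\alpha\xi_{\alpha,J_\alpha}.$$

The $\xi_{\alpha,i}$ are functions of $(Y,R)$. Compare the law of $J$ given $(Y,R)$ with the uniform law, using the variational inequality $\E_\nu f\le D_{\mathrm{KL}}(\nu\|\nu')+\log\E_{\nu'}2^f$. Since $2^\xi\le1+\xi$ on $[0,1]$,
$$\E\sum_\alpha\xi_{\alpha,J_\alpha}
\le\Inf(J;Y,R)+\E\sum_\alpha\log\Big(\frac1\ell\sum_i2^{\xi_{\alpha,i}}\Big)
\le\beta+\frac{\log e}\ell\,\E\sum_{\alpha,i}\xi_{\alpha,i}.$$
Now $\E\sum_{\alpha,i}\log q_{\alpha,i}=\Inf(Y;R)$. The negative part of each $\log q_{\alpha,i}$ has mean at most $\max_{0<q\le1}q\log(1/q)=(\log e)/e$. Thus
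$$w\,\E\sum_{\alpha,i}\xi_{\alpha,i}\le\beta+\Ent(\Pi)+G\ell(\log e)/e .$$
Combine the last three displays, using $\log e<2$ and $(\log e)^2/e<1$.
\end{proof}

The second lemma says that a sum of nearly independent vectors of high entropy is spread out. We use the following case of the sharp Young inequality \cite{beckner,bl}. For $T\ge2$, $q=T/(T-1)$ and functions on $\mathbb R^N$,
\begin{equation}\label{eq:young}
\|g_1*\dots*g_T\|_\infty\le\Big(\frac{q^{T-1}}T\Big)^{N/2}\prod_t\|g_t\|_q\le\Big(\frac eT\Big)^{N/2}\prod_t\|g_t\|_q .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $X_1,\dots,X_T\in\mathbb R^N$ have a bounded joint density with bounded support. Then
$$\ent\Big(\sum_tX_t\Big)\ge\ent(X_1,\dots,X_T)-\Big(1-\frac1T\Big)\sum_t\ent(X_t)+\frac N2\log\frac Te .$$
\end{lemma}

\begin{proof}
The case $T=1$ is immediate. Otherwise let $f$ be the joint density, $f_t$ its marginals, and $\varphi$ the density of the sum. Put $F(x)=\varphi(\sum_tx_t)\prod_tf_t(x_t)^{1/q}$. By \eqref{eq:young}, $\int F\le(e/T)^{N/2}$. Jensen's inequality gives $\E\log(F/f)\le\log\int F$, which rearranges to the claim.
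\end{proof}

\begin{theorem}\label{thm:lower}
Let $\epsilon\ge1/\sqrt{Pn}$ and $1\le b\le n/200$. Any algorithm with a $b$-bit broadcast that succeeds with probability at least $1/2$ on every admissible input has shuffle size $\Omega(n\Phi/\epsilon^2)$ bits. This holds even if all columns have the same norm.
\end{theorem}

\begin{proof}
\emph{Parameters.} Put $K=2^{20}$ and $\beta=b+1$. Let $\Gamma$, $P'$ and $\ell$ be the largest powers of two with
$$\Gamma\le\frac1{100K^2\epsilon^2},\qquad P'\le P-1,\qquad
\ell\le\min\Big\{L-1,\frac1H,P',\epsilon\sqrt{Pn},\sqrt{\frac n{92\beta}}\Big\}.$$
All three are at least $1$, $P'\ge P/2$, and $\ell=\Omega(\Phi)$. Define the integers
$$T=\min(\Gamma,P'),\qquad g=\Gamma/T,\qquad Q=\max(T,\ell),\qquad D=g\ell^2T/Q .$$
Either $g=1$ or $g\le1/(2\epsilon^2P)$, and in both cases $2g\ell^2\le n$.

\emph{The input.} We use machines $1,\dots,Q$, divided into $Q/T$ teams of $T$, and one more machine for padding. Form $\lfloor n/(2g\ell^2)\rfloor$ disjoint blocks of columns. A block contains:
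\begin{itemize}
\item $g\ell^2$ \emph{leaf} columns, of which $D$ are assigned to each team;
\item $g$ \emph{gadgets}, each with $\ell^2$ columns indexed by $[\ell]\times\mathbb Z_\ell$.
\end{itemize}
The total number of gadgets is $G\ge n/(4\ell^2)\ge23\beta$.

For each gadget $\alpha$, draw $J_\alpha\in[\ell]$ and $\theta_\alpha\in\mathbb Z_\ell^\ell$ uniformly and independently. Machine $p$ uses the $\ell$ columns $(i,u_{p,\alpha,i})$ of this gadget, where
$$u_{p,\alpha,i}=\begin{cases}\theta_{\alpha,i}&\text{if }i=J_\alpha,\\ \theta_{\alpha,i}+p \pmod\ell&\text{otherwise.}\end{cases}$$
The column with $i=J_\alpha$ is the \emph{hub}, and all $Q$ machines use it. The others are \emph{decoys}, each used by $Q/\ell$ machines. For any one machine, the array $u_p$ is uniform and independent of $J$.

Draw independent uniform vectors $Y_{p,\alpha,i}\in[K]^D$. Their coordinates are indexed by the leaves $j$ in the block of $\alpha$ that are assigned to the team of $p$. For each such $p,\alpha,j$ and each $k\in[K]$, give machine $p$ the following rows.
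\begin{itemize}
\item One \emph{main row}, with entry $1$ in column $j$ and entry $1/\ell$ in column $(i,u_{p,\alpha,i})$ for every $i$ with $Y_{p,\alpha,i}(j)\ge k$.
\item For every other $i$, a row whose only nonzero is $1/\ell$ in column $(i,u_{p,\alpha,i})$.
\end{itemize}
Put $\Lambda=gTK$. Whatever $Y$ is, leaves and hubs now have squared norm $\Lambda$, decoys have $\Lambda/\ell$, and all other columns vanish. The padding machine holds enough rows with a single entry $1/\ell$ to bring every squared norm to $\Lambda$. Its rows depend only on $(J,\theta)$. The input is admissible, and the column norms are constants.

Split the main rows into their leaf, hub and decoy parts. The first two parts have columns with disjoint supports, so each has norm at most $\sqrt\Lambda$. The third has row sums at most $1$ and column sums at most $QDK/\ell^2=\Lambda$, so its norm is also at most $\sqrt\Lambda$. The remaining rows add a diagonal matrix of norm at most $\Lambda$ to $M$. Thus $\lambda\le10\Lambda$.

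\emph{What success reveals.} Let $X_p=(Y_{p,\alpha,J_\alpha})_\alpha\in[K]^{GD}$. Sum these vectors within each team and concatenate the sums into $S\in\mathbb R^N$, where $N=GDQ/T=Gg\ell^2$. The coordinate of $S$ belonging to a leaf $j$ and a hub $h$ is $\ell M_{jh}$. Let $\hat S$ have the corresponding coordinates $\ell B_{jh}$. On success every column of $B-M$ has length at most $10\epsilon\Lambda$, so
\begin{equation}\label{eq:close}
\|\hat S-S\|^2\le100\epsilon^2\Lambda^2\ell^2G=100K^2\epsilon^2\Gamma\cdot NT\le NT .
\end{equation}

Append to $W$ one bit recording whether the algorithm succeeds, so that $\Ent(W)\le\beta$. Let $\F_0=(\omega,J,\theta,W)$ and $\F=(\F_0,\Pi_1,\dots,\Pi_Q)$. The emissions of all other machines are functions of $\F_0$, so $\F$ determines $\hat S$.

For $t\in[T]$, concatenate the vectors $X_p$ of the $t$th machine of each team, and add independent noise uniform on $[-\frac12,\frac12]^N$. Call the result $\tilde X_t$, and put $\tilde S=\sum_t\tilde X_t$. Let $\delta\le1/2$ be the failure probability. Given success, \eqref{eq:close} shows that $\|\tilde S-\hat S\|^2$ has mean at most $2NT$. Given failure, $\|\tilde S-\E\tilde S\|^2$ has mean at most $NTK^2/(12\delta)$. Gaussians maximize entropy for a given second moment, so
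\begin{equation}\label{eq:up}
\frac{\ent(\tilde S\mid\F)}N\le\frac12\Big(\log(2\pi eT)+1+\delta\log\frac{K^2}{12\delta}\Big)\le\frac12\log(2\pi eT)+11 .
\end{equation}

\emph{What the messages leave unknown.} Put $\eta_p=\Ent(X_p\mid\F_0,\Pi_p)$. The arrays $Y_p$ are independent of each other and of $(\omega,J,\theta)$, so
$$\sum_p\Ent(Y_p\mid\F_0)-\Ent(Y_1,\dots,Y_Q\mid\F_0)\le\beta .$$
The left side is the conditional relative entropy between a joint law and the product of its marginals. By data processing, the bound survives replacing each $Y_p$ by $(X_p,\Pi_p)$, which is a function of $Y_p$ given $\F_0$. Since $\Ent(\Pi_1,\dots,\Pi_Q\mid\F_0)\le\sum_p\Ent(\Pi_p\mid\F_0)$, we obtain
$$\Ent(X_1,\dots,X_Q\mid\F)\ge\sum_p\eta_p-\beta .$$
Adding the noise turns the entropy of an integer vector into an equal differential entropy. In particular $\sum_t\ent(\tilde X_t\mid\F)\le\sum_p\eta_p$. Applying Lemma \ref{lem:sum} for each value of $\F$ gives
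\begin{equation}\label{eq:down}
\ent(\tilde S\mid\F)\ge\frac1T\sum_p\eta_p-\beta+\frac N2\log\frac Te .
\end{equation}

Now apply Lemma \ref{lem:slot} to machine $p$, with $U=(\omega,u_p)$ and $w=20D$. The pairs $(J,u_p)$ and $(J,\theta)$ determine each other, so the conditional entropy in the lemma is $\eta_p$. We have $\beta(w+3)\le23\beta D\le GD$. With \eqref{eq:length} this gives
$$\eta_p\ge16GD-\frac4\ell\,\E|\Pi_p| .$$
Let $\mathcal S$ be the shuffle size. Substitute into \eqref{eq:down}, compare with \eqref{eq:up}, and use $\beta\le N$:
$$\frac{4\mathcal S}{\ell TN}\ge16-1-11-\frac12\log(2\pi e^2)>1 .$$
Hence $\mathcal S\ge\ell TN/4=G\ell^3\Gamma/4\ge n\ell\Gamma/16=\Omega(n\Phi/\epsilon^2)$.
\end{proof}

\section{Total Communication}

We now pay for computing the side information and for delivering it to every machine.

\begin{theorem}\label{thm:totalupper}
Let $1\le\epsilon^2P\le n$. There is a protocol that succeeds with probability at least $2/3$ on every admissible input. Its total communication is $O(n\Psi\log(n)/\epsilon^2)$ words, plus $O(P)$ exponents of $O(\log\log(mn/H))$ bits each.
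\end{theorem}

\begin{proof}
Each machine reports $\one^TM_p\one$, rounded down to a power of two if it is nonzero. From these the driver finds a power of two $z\in[Z/(4n),Z/n]$ and sends it to all machines.

Put $\tau=z/(30\ln n)$. Machine $p$ returns the nonzero values among $\rd_\tau(d_{p,j})$, as integer multiples of $\tau$. Their expected total number is at most $Z/\tau=O(n\log n)$. Let $\tilde d_j$ be the sum received for column $j$. By the scalar Bernstein inequality, with probability at least $1-1/n$,
$$|\tilde d_j-d_j|\le\tfrac12\max(d_j,z)\qquad\text{for all }j .$$
Then $\bar d_j=2\tilde d_j+z$ lies between $d_j$ and $3d_j+2z$. Since $z\sqrt n\le\|d\|$, condition \eqref{eq:dbar} holds.

The driver now sends $\mu$ to all machines. If $\Psi=\min(L,1/H)$, they run RowMapper. Otherwise they run the scheme of \eqref{eq:hub} with $\ell=(\epsilon^2P)^{1/3}$. Delivering its broadcast takes $O(P+Pn/\ell^2)=O(n\ell/\epsilon^2)$ words, and the replies take $O(P+\gamma n\ell)$ words in expectation. The driver fetches replies one word at a time and stops if the cost exceeds a large constant times the stated bound. By Markov's inequality this adds at most $1/10$ to the failure probability.
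\end{proof}

The input of Theorem \ref{thm:lower} is too easy here, because its hubs can be found and announced cheaply. We use more machines, and arrange that each one meets a given hub only rarely. Detecting these meetings then costs a constant number of bits for every machine and every hub.

\begin{theorem}\label{thm:totallower}
Let $1\le\epsilon^2P\le n$. Any protocol that succeeds with probability at least $2/3$ on every admissible input has total communication $\Omega(n\Psi/(\epsilon^2\log n))$ bits. If $\Psi\ge C\log n$ for a suitable absolute constant $C$, the bound is $\Omega(n\Psi/\epsilon^2)$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Put $\rho=4\cdot10^6$, $T=\lfloor10^{-9}/\epsilon^2\rfloor$ and
$$\ell_0=\Big\lfloor\min\Big\{L-1,\ \frac1H,\ (\epsilon^2P)^{1/3},\ \Big(\frac n{\rho+1}\Big)^{1/3}\Big\}\Big\rfloor .$$
Then $\ell_0\ge1$ and $\ell_0=\Omega(\Psi)$. Let $\ell=\ell_0$ if $\ell_0\ge\log n$, and $\ell=1$ otherwise. It suffices to prove a bound of $\Omega(n\ell T)$.

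\emph{The input.} We use $Q=\ell^3T\le P$ machines, indexed by $p=(j,t)\in[\ell^3]\times[T]$. Form $\lfloor n/((\rho+1)\ell^3)\rfloor$ disjoint blocks of columns. Each has $\ell^3$ leaves and $\ell$ gadgets of $\rho\ell^2$ columns. The number of gadgets is $G=\Theta(n/\ell^2)$.

Each gadget $\alpha$ has a uniformly random hub column $h_\alpha$. Put $\kappa=1/(2\ell)$. Given the hubs, draw independently for each $p$ and $\alpha$:
\begin{itemize}
\item a bit $\chi_{p,\alpha}$ with mean $\kappa$;
\item a column $u_{p,\alpha}$, equal to $h_\alpha$ if $\chi_{p,\alpha}=1$ and uniform in the gadget otherwise;
\item an independent uniform sign $y_{p,\alpha}$.
\end{itemize}
Machine $p=(j,t)$ holds one row per block. The row has entry $1$ at the $j$th leaf, and entry $(1+y_{p,\alpha})/(2\ell)$ in column $u_{p,\alpha}$ for each gadget $\alpha$ of the block. This input is admissible. We regard $a_p=(a_{p,\alpha})_\alpha$, with $a_{p,\alpha}=(u_{p,\alpha},y_{p,\alpha})$, as the input of machine $p$.

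We claim that $\lambda\le50T$ with probability at least $0.99$. If $\ell=1$, each block has $T$ rows of squared length at most $2$, so $\lambda\le2T$. Let $\ell\ge\log n$, and condition on the hubs. The number of machines choosing a given hub is binomial with mean at most $\ell^2T$. The number choosing a given other column, or both of two given hubs, is binomial with mean at most $\ell T$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So with probability at least $1-n^{-4}$, no count exceeds six times its stated bound.

On that event, the Gram matrix of the hub columns has row sums at most $12T$, since hubs in different blocks share no rows. The other gadget columns form a matrix with row sums at most $1$ and column sums at most $6T$. The leaves are orthogonal with squared norm $T$. Hence $\lambda\le(\sqrt{12}+\sqrt6+1)^2T\le50T$.

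\emph{What success reveals.} Define a vector $S$ by
$$S_{j,\alpha}=\sum_t\chi_{(j,t),\alpha}\,y_{(j,t),\alpha},\qquad \sigma^2=\E\|S\|^2=\kappa GQ=G\ell^2T/2 .$$
Its $G\ell^3$ coordinates are independent, with fourth moments at most $\kappa T+3(\kappa T)^2$. Thus $\operatorname{Var}(\|S\|^2)\le\sigma^2+3\sigma^4/(G\ell^3)=O(\sigma^4/n)$, and $\E\big|\|S\|-\sigma\big|\le0.01\sigma$ for $n\ge n_0$.

Writing $j$ also for the $j$th leaf in the block of $\alpha$, we have
$$2\ell M_{j,h_\alpha}=S_{j,\alpha}+\Delta_{j,\alpha}+\sum_{p=(j,t)}\Big(\chi_{p,\alpha}+\frac{1-\chi_{p,\alpha}}{\rho\ell^2}\Big),$$
where $\Delta$ accounts for machines that chose the hub by accident:
$$\Delta_{j,\alpha}=\sum_{p=(j,t)}(1-\chi_{p,\alpha})\Big((1+y_{p,\alpha})\one[u_{p,\alpha}=h_\alpha]-\frac1{\rho\ell^2}\Big).$$
Given $(h,\chi)$, these summands are independent and centered, with variance at most $2/(\rho\ell^2)$. So $\E\|\Delta\|^2\le4\sigma^2/\rho$, and $\|\Delta\|\le0.01\sigma$ with probability at least $0.99$.

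Let $\F$ consist of $\omega$, $h$, $\chi$ and all the traffic. Define $\hat S_{j,\alpha}$ as $2\ell B_{j,h_\alpha}$ minus the last sum in the formula for $2\ell M_{j,h_\alpha}$. Then $\F$ determines $\hat S$. If the protocol succeeds and $\lambda\le50T$, then
$$\|\hat S-S-\Delta\|^2\le4\ell^2G(50\epsilon T)^2\le10^{-4}\sigma^2 .$$
So $\|\hat S-S\|\le0.02\sigma$ with probability at least $0.64$.

Let $v=\hat S/\|\hat S\|$, or $v=0$ if $\hat S=0$. On the last event $\langle v,S\rangle\ge\|S\|-0.04\sigma$, and always $\langle v,S\rangle\ge-\|S\|$. Therefore $\E\langle v,S\rangle\ge(0.64-0.36-0.04-0.01)\sigma\ge\sigma/5$. Since $v$ is a function of $\F$, Cauchy--Schwarz gives
\begin{equation}\label{eq:learn}
\E\big\|\E[S\mid\F]\big\|^2\ge\sigma^2/25 .
\end{equation}

Let $C_{p,\alpha}$ record $\chi_{p,\alpha}$, and also $h_\alpha$ when $\chi_{p,\alpha}=1$. Given $(\omega,h,\chi)$, the inputs $a_p$ are independent, and the law of $a_p$ depends only on $C_p=(C_{p,\alpha})_\alpha$. Fixing the traffic restricts each $a_p$ to the set of inputs that would give the replies in $\Pi_p$. Hence the inputs are still independent given $\F$, and
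$$\bar y_{p,\alpha}:=\E[y_{p,\alpha}\mid\F]=\E[y_{p,\alpha}\mid\omega,C_p,\Pi_p].$$
For $p\ne p'$ this gives $\E[\chi_{p,\alpha}\chi_{p',\alpha}\bar y_{p,\alpha}\bar y_{p',\alpha}]=\E[\chi_{p,\alpha}\chi_{p',\alpha}y_{p,\alpha}y_{p',\alpha}]=0$. The cross terms in \eqref{eq:learn} therefore vanish, leaving
\begin{equation}\label{eq:avg}
\frac1{GQ}\sum_{p,\alpha}\E\big[\bar y_{p,\alpha}^2\mid\chi_{p,\alpha}=1\big]\ge\frac1{25}.
\end{equation}

\emph{What it costs to learn a sign.} We show that learning $y_{p,\alpha}$ in the rare case $\chi_{p,\alpha}=1$ forces communication in the common case $\chi_{p,\alpha}=0$. Fix $p$ and $\alpha$. Let $\zeta=(\omega,(C_{p,\alpha'})_{\alpha'\ne\alpha},\Pi_p)$, let $\nu$ be its law given $\chi_{p,\alpha}=0$, and put
$$\iota_{p,\alpha}=\Inf(a_{p,\alpha},h_\alpha;\ \zeta\mid\chi_{p,\alpha}=0).$$

Condition on $\omega$, on $(C_{p,\alpha'})_{\alpha'\ne\alpha}$, and on $a_{p,\alpha}=a$ and $h_\alpha=x$. The input of machine $p$ is then independent of the other machines' inputs. Its law does not involve $x$, their law does not involve $a$, and neither involves $\chi_{p,\alpha}$. A given string is the traffic on link $p$ exactly when machine $p$ is consistent with it and the rest of the system is consistent with it. So the law of $\zeta$ given $(a,x)$ has a density of the form $\phi_\zeta(a)\psi_\zeta(x)$ with respect to $\nu$.

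Given $\chi_{p,\alpha}=0$, the variables $a$ and $x$ are independent and uniform. We may thus normalize $\phi_\zeta$ and $\psi_\zeta$ to be their posterior densities relative to the uniform laws. Taking expectations under $\nu$ and the uniform laws, Pinsker's inequality gives
$$\E(1-\phi_\zeta(a))_+\le\sqrt{\iota_{p,\alpha}/2},\qquad \E(1-\psi_\zeta(x))_+\le\sqrt{\iota_{p,\alpha}/2}.$$

Given $\chi_{p,\alpha}=1$, we have $a=(x,y)$ with $(x,y)$ uniform. Then $(\zeta,x,y)$ has density $\phi_\zeta(x,y)\psi_\zeta(x)$ with respect to the product of $\nu$ and the uniform law. For nonnegative numbers, $(1-\phi\psi)_+\le(1-\phi)_++(1-\psi)_+$. So the law of $(\zeta,x,y)$ is within total variation distance $\sqrt{2\iota_{p,\alpha}}$ of one in which $y$ is a fair sign independent of $(\zeta,x)$. Here $\bar y_{p,\alpha}=\E[y\mid\zeta,x]$, and therefore
$$\E\big[\bar y_{p,\alpha}^2\mid\chi_{p,\alpha}=1\big]=\E\big[y\,\bar y_{p,\alpha}\mid\chi_{p,\alpha}=1\big]\le2\sqrt{2\iota_{p,\alpha}} .$$
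By \eqref{eq:avg} and concavity, the average of the $\iota_{p,\alpha}$ is at least $1/5000$.

Finally, the pairs $(a_{p,\alpha},h_\alpha)$ are independent over $\alpha$ given $(\omega,C_p)$. Hence
$$\Ent(\Pi_p)\ge\sum_\alpha\Inf(a_{p,\alpha},h_\alpha;\ \Pi_p\mid\omega,C_p)\ge(1-\kappa)\sum_\alpha\iota_{p,\alpha}.$$
Summing over $p$ and using \eqref{eq:length}, the total communication $\mathcal C$ satisfies $2\mathcal C+Q\ge GQ/10^4$. Since $G=\Omega(n^{1/3})$ and $n\ge n_0$, we conclude that $\mathcal C=\Omega(GQ)=\Omega(n\ell T)$.
\end{proof}

\section{Conclusions and Future Directions}

For nonnegative matrices, and in the parameter ranges above, DIMSUM's shuffle size can be lowered to $\tilde\Theta(n\Phi/\epsilon^2)$ and no further. For zero-one data this is nearly linear in $n$. For long rows with entries of very different sizes, spread over many machines, it reaches $n^{3/2}/\epsilon^2$ unless the mappers are told substantially more than the column norms. Once that information has to be paid for, the worst case is $n^{4/3}/\epsilon^2$.

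The logarithmic gaps remain open, as does the total communication outside the range $1\le\epsilon^2P\le n$. Our hard inputs place their rows adversarially, and a random assignment of rows to a small number of machines may allow better algorithms. The lower bounds concern estimates of $A^TA$, which carry the singular values and right singular vectors together. They make no claim about algorithms that return only the singular values.

\end{document}
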